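# The sample complexity of discovering governing equations from one noisy trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as SINDy and DSINDy recover a polynomial ODE from noisy measurements of a single trajectory. We determine how accurately this can be done. Let $d\ge2$ be the degree of the library, $T$ the length of the record, $\varepsilon=\sigma\sqrt{\Delta t}$ the noise level per unit time, and $\lambda$ a lower bound on the spectrum of the library's Gram matrix. When the number of states exceeds an explicit function of $d$, the minimax coefficient error is, up to logarithmic factors,
$$\min\Big\{1,\ \frac{\varepsilon}{\sqrt{\lambda T}}+\frac{\varepsilon^2+\varepsilon^{2d}}{\lambda\sqrt T}\Big\}.$$
In particular, about $\sigma^{4d}$ measurements are necessary and sufficient at high noise, even for a well-conditioned library. We also find the optimal equation error when no rank condition is imposed, the threshold for detecting redundant library terms, and the optimal denoising error. The upper bounds hold for every bounded trajectory in every dimension, and the coefficients are found by a convex quadratic program. For the lower bounds, we construct networks of chaotic oscillators in which a term of the equations is hidden from all moments of order less than $2d$, at all time lags.

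## 1. Introduction

Sparse Identification of Nonlinear Dynamics (SINDy) finds an ODE by regressing time derivatives on a library of functions of the states [1]. Measurement noise enters both sides of this regression, and many algorithms have been designed to limit its effect. When these algorithms fail, one would like to know whether a better algorithm exists or the data are insufficient.

Our starting point is the DSINDy method of Wentz and Doostan [2]. They denoise by projecting onto an integrated library, and prove consistency when the training time is fixed, the sampling density grows, and the library has full rank. They take $\sigma\sqrt{p+1}$ as the target denoising error for a library of $p$ terms, and they ask whether redundant terms can be identified at high noise. In an appendix they construct unbiased versions of the monomial library and of a Gram matrix. An unbiased estimate of a monomial of degree $2d$ has variance of order $\sigma^{4d}$, which looks wasteful. The trajectory is deterministic, and multiplying the ODE by a lagged state already gives moment equations of order $d+1$, which suggests a cost of $\sigma^{2d+2}$. Our main result shows that $\sigma^{4d}$ is nevertheless unavoidable.

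Existing guarantees do not decide this question. On a fixed time interval, root-$N$ rates are known for integral estimators [3], and consistency is known for weak SINDy [4]. Kuang and Lin give finite-sample upper bounds for bias-corrected and instrumental-variable estimators under persistence of excitation [5,6]. The Gram matrix is related to discoverability in [7,8]. The ideal-observer analysis in [8] places the noise in the derivatives and gives a sample size inversely proportional to the excitation. We show that state noise changes this from $1/\lambda$ to $1/\lambda^2$ once $\lambda<\varepsilon^2$. Lower bounds are available for nonparametric ODE estimation [9] and for linear errors-in-variables regression with independent rows [10]. We know of none that gives the dependence on noise, degree, and conditioning for one trajectory of a polynomial ODE.

Several of our tools are classical. Hermite corrections come from polynomial errors-in-variables regression [11], and local polynomial filters are combined with bias correction in [5]. Moment matching is a standard source of lower bounds for Gaussian mixtures [12,13,14], and its counterpart for bits is bounded indistinguishability [15]. Lalley and Nobel used homoclinic pairs to show that denoising can be impossible [16]. We also use Melnikov's method [17] and a shadowing argument in the style of Palmer [18]. The main new step is to make exact solutions of two different ODEs of degree $d$ share their moments below order $2d$, while every state is observed and the full library stays well conditioned.

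Section 2 sets up the problem and Section 3 describes the estimator. Section 4 contains the upper and lower bounds, and Section 5 discusses their scope. Three lemmas on the dynamics are proved in Appendix A.

## 2. Problem statement and notation

Let $\theta=(\theta_1,\dots,\theta_p)$ list the monomials of total degree at most $d\ge2$ in $m$ variables. The true trajectory satisfies
$$\dot u_k^*(t)=\mathbf c_k\cdot\theta(u^*(t)),\qquad k=1,\dots,m,\quad 0\le t\le T.$$
At the times $t_i=(i-1)\Delta t$, where $t_N=T$, we observe $u^*(t_i)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$ known. Set
$$\varepsilon:=\sigma\sqrt{\Delta t},\qquad L:=\log(2+T+1/\varepsilon),\qquad G:=\frac1N\sum_{i=1}^N\theta(u^*(t_i))\,\theta(u^*(t_i))^{\top}.$$

### 2.1. Admissible systems and error measures

A system and its trajectory are *admissible* if $|u_k^*(t)|\le1$ and $\|\mathbf c_k\|_1\le1$ for all $k$ and $t$. Every bounded trajectory becomes admissible after a change of units. Let $\mathcal A(\lambda)$ contain the admissible pairs with $\lambda_{\min}(G)\ge\lambda$. Thus $\mathcal A(0)$ imposes no rank condition. No class assumes ergodicity or mixing.

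The *coefficient error* of an estimate is $\max_k\|\hat{\mathbf c}_k-\mathbf c_k\|$. Its *equation error* is $\max_k\|\hat{\mathbf c}_k-\mathbf c_k\|_G^2$, where $\|\mathbf v\|_G^2=\mathbf v^\top G\mathbf v$. This is the mean squared error of the learned vector field along the true trajectory, and it remains meaningful when $G$ is singular. The *state error* of an estimate $\hat u$ is $N^{-1}\sum_i\|\hat u(t_i)-u^*(t_i)\|^2$.

### 2.2. Additional notation

The positive constants $c$ and $C$ depend only on $m$ and $d$ unless stated otherwise, and may change from line to line. We write $|g|$ for the Euclidean norm of the coefficients of a polynomial $g$. Matrices carry the operator norm and moment tensors the Euclidean norm. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$. The rate of interest is
$$R:=\frac{\varepsilon}{\sqrt{\lambda T}}+\frac{\varepsilon^2+\varepsilon^{2d}}{\lambda\sqrt T}.$$

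## 3. Overview of the estimator

### 3.1. Local polynomial smoothing

Fix an integer $K\ge2$, and suppose $T\ge1$ and $\Delta t\le c/K^2$. Split the samples into consecutive blocks, each spanning a time between $1/(16d)$ and $1/(4d)$. On each block, fit each state by a least squares polynomial of degree less than $K$. Let $\tilde w_i\in\mathbb R^{2m}$ contain the fitted states and derivatives at $t_i$. This Gaussian vector has a known covariance $\Sigma_i$ and estimates $w_i^*=(u^*(t_i),\dot u^*(t_i))$.

### 3.2. Finding the coefficients from corrected moments

For polynomials $g,f$ in the variables $w=(u,\dot u)$, define
$$\Gamma(g,f):=\frac1N\sum_i(gf)(w_i^*),\qquad 
\hat\Gamma(g,f):=\frac1N\sum_i\Big[e^{-\frac12\nabla\cdot\Sigma_i\nabla}(gf)\Big](\tilde w_i).$$
On polynomials the exponential is a finite sum. It is the Hermite correction that underlies the unbiased library of [2]. Put $\hat G_{jl}=\hat\Gamma(\theta_j,\theta_l)$ and $(\hat{\mathbf b}_k)_j=\hat\Gamma(\theta_j,\dot u_k)$. The estimate $\hat{\mathbf c}_k$ solves
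$$\underset{\|\mathbf c\|_1\le1}{\text{minimize}}\quad \mathbf c^\top(\hat G+\eta I)\mathbf c-2\hat{\mathbf b}_k^\top\mathbf c,\qquad
\eta:=C_*\Big(K^{2d+2}\,\frac{\varepsilon^2+\varepsilon^{2d}}{\sqrt T}+2^{-K}\Big),\tag{1}$$
where $C_*=C_*(m,d)$ is sufficiently large. The estimator does not use $\lambda$.

## 4. Theoretical work

### 4.1. An upper bound on the error of the estimator

Throughout this subsection the trajectory is admissible and the conditions of Section 3.1 hold.

**Lemma 1.** *We have $\|\mathbb E\tilde w_i-w_i^*\|\le C2^{-K}$. The fitted states have standard deviation at most $CK\varepsilon$, and the fitted derivatives have standard deviation at most $CK^3\varepsilon$.*

*Proof.* Differentiating a polynomial along the flow multiplies the $\ell_1$ norm of its coefficients by at most its degree, and raises its degree by at most $d-1$. Hence $|(u_k^*)^{(j)}|\le d^jj!$. On a block, the Taylor polynomial of degree $K-1$ therefore approximates $u_k^*$ within $4^{-K}$, and its derivative approximates $\dot u_k^*$ within $CK4^{-K}$.

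For a polynomial $q$ of degree less than $K$ on a block, Markov's inequality gives $\|q'\|_\infty\le CK^2\|q\|_\infty$. Thus $|q|\ge\|q\|_\infty/2$ on an interval of length $c/K^2$, and
$$\|q\|_\infty^2\le CK^2\Delta t\sum_iq(t_i)^2,$$
where the sum is over the block. The fitted value and derivative are consequently linear functionals of the data with norms at most $CK\sqrt{\Delta t}$ and $CK^3\sqrt{\Delta t}$. Apply these bounds to the noise and to the Taylor remainder. ∎

Write $\|f\|_N^2=\Gamma(f,f)$. The next lemma separates the part of the error that is linear in the noise.

**Lemma 2.** *With probability at least $0.99$, for all $g\in\operatorname{span}\theta$ and $f\in\operatorname{span}(\theta,\dot u)$,*
$$|\hat\Gamma(g,f)-\Gamma(g,f)|\le\eta_1\big(\|g\|_N|f|+\|f\|_N|g|\big)+\eta_2|g||f|,$$
*where $\eta_1=CK^3\varepsilon/\sqrt T$ and $\eta_2=C\big(K^{2d+2}(\varepsilon^2+\varepsilon^{2d})/\sqrt T+2^{-K}\big)$.*

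*Proof.* Let $e_i=\tilde w_i-\mathbb E\tilde w_i$. By Taylor's formula, the $i$th summand of $\hat\Gamma$ is
$$\sum_\alpha\frac{\partial^\alpha(gf)(\mathbb E\tilde w_i)}{\alpha!}H_\alpha(e_i),$$
where $H_\alpha$ is the Hermite correction of the monomial $e^\alpha$. It has mean zero if $\alpha\ne0$. Different blocks are independent, and each holds at most $CN/T$ samples. Hence, for deterministic $a_i$ and $\alpha\ne0$,
$$\mathbb V\Big[\frac1N\sum_ia_iH_\alpha(e_i)\Big]\le\frac CT\Big(\frac1N\sum_ia_i^2\Big)\max_i\mathbb V[H_\alpha(e_i)].\tag{2}$$

The term $\alpha=0$ gives $\Gamma(g,f)+O(2^{-K}|g||f|)$. In the remaining terms at most one factor is derivative noise, so $H_\alpha(e_i)$ has standard deviation at most $CK^{|\alpha|+2}\varepsilon^{|\alpha|}$. For monomials $g$ and $f$, (2) bounds the standard deviation of the terms with $2\le|\alpha|\le2d$ by a multiple of $\eta_2$. It does the same for the error made by replacing $\mathbb E\tilde w_i$ with $w_i^*$ in the linear term.

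What remains is $N^{-1}\sum_i(g\nabla f+f\nabla g)(w_i^*)\cdot e_i$. In the first part, expand $g$ in a $\|\cdot\|_N$-orthonormal basis, modulo polynomials of norm zero, and expand $f$ in monomials. By (2), each coefficient of this bilinear form has standard deviation at most $CK^3\varepsilon/\sqrt T$. The second part is symmetric. Only boundedly many random variables have appeared, so Chebyshev's inequality completes the proof. ∎

**Theorem 1.** *For every admissible trajectory, with probability at least $0.99$, the program (1) is convex and the following hold.*

*(a) If $\lambda_{\min}(G)\ge\lambda>0$, the coefficient error is at most $CK^3\varepsilon/\sqrt{\lambda T}+16\eta/\lambda$.*

*(b) The equation error is at most $64\eta$.*

*(c) $\frac12\lambda_{\min}(G)-\eta\le\lambda_{\min}(\hat G)\le\frac32\lambda_{\min}(G)+\eta$.*

*Proof.* Choose $C_*$ so that $\eta\ge2\eta_1^2+2\eta_2$. Lemma 2 with $f=g=\mathbf v\cdot\theta$ gives
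$$|\mathbf v^\top(\hat G-G)\mathbf v|\le\tfrac12\|\mathbf v\|_G^2+\eta\|\mathbf v\|^2.$$
This proves (c) and shows that $\hat G+\eta I\succeq G/2$.

Now take $f=\dot u_k-\mathbf c_k\cdot\theta$, for which $\|f\|_N=0$ and $|f|\le2$. We obtain $|\mathbf v^\top(\hat{\mathbf b}_k-\hat G\mathbf c_k)|\le2\eta_1\|\mathbf v\|_G+\eta\|\mathbf v\|$. For $\mathbf v=\hat{\mathbf c}_k-\mathbf c_k$, optimality gives
$$\tfrac12\|\mathbf v\|_G^2\le2\mathbf v^\top\big(\hat{\mathbf b}_k-(\hat G+\eta I)\mathbf c_k\big)\le4\eta_1\|\mathbf v\|_G+4\eta\|\mathbf v\|.$$
Therefore $\|\mathbf v\|_G^2\le64\eta_1^2+16\eta\|\mathbf v\|$. Part (a) follows from $\|\mathbf v\|_G^2\ge\lambda\|\mathbf v\|^2$, and part (b) from $\|\mathbf v\|\le2$. ∎

### 4.2. A lower bound for every method

Our main result shows that each part of Theorem 1 is optimal up to logarithmic factors.

**Theorem 2.** *Let $d\ge2$ and $m\ge4d^3+2d+3$. There are $c,C>0$ such that the following statements hold whenever $\varepsilon>0$, $\Delta t\le c$, and $T\ge CL$. Put*
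$$\lambda_*:=c\min\Big\{\frac1L,\ \frac{\varepsilon^2+\varepsilon^{2d}}{\sqrt{TL}}\Big\}.$$

*(a) For $0<\lambda\le c$, every estimator has coefficient error at least $c\min\{1,L^{1/2-d}R\}$, with probability at least $1/3$, on some member of $\mathcal A(\lambda)$.*

*(b) Every estimator has equation error at least $c\lambda_*$, with probability at least $1/3$, on some member of $\mathcal A(0)$.*

*(c) Every test of $\lambda_{\min}(G)\le e^{-10L}$ against $\lambda_{\min}(G)\ge\lambda_*$ errs with probability at least $1/3$ on some admissible trajectory satisfying one of these hypotheses.*

*(d) Every denoiser has expected state error at least $c\min\{1,\varepsilon^2\}/L$ on some member of $\mathcal A(0)$.*

Combining this with Theorem 1 and Lemma 1 for $K=\lceil4L\rceil$ gives the minimax rates.

**Corollary 1.** *Under the assumptions of Theorem 2, and with $\Delta t\le c/L^2$, the following rates are optimal up to powers of $L$.*

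| Quantity | Rate |
|---|---|
| Coefficient error on $\mathcal A(\lambda)$, for $\lambda\le c$ | $\min\{1,R\}$ |
| Equation error on $\mathcal A(0)$ | $\min\{1,(\varepsilon^2+\varepsilon^{2d})/\sqrt T\}$ |
| Least value of $\lambda_{\min}(G)$ distinguishable from numerical zero | $\min\{1,(\varepsilon^2+\varepsilon^{2d})/\sqrt T\}$ |
| State error on $\mathcal A(0)$ | $\min\{1,\varepsilon^2\}$ |

**Corollary 2.** *Let $m,d$ be as in Theorem 2. Fix a small $\lambda>0$, a small tolerance, and then a sufficiently small $\Delta t$. Let $N_*(\sigma)$ be the least number such that, for every $N\ge N_*$, some estimator has coefficient error below the tolerance with probability at least $0.9$ throughout $\mathcal A(\lambda)$. For large $\sigma$,*
$$c\,\sigma^{4d}/(\log\sigma)^{2d-1}\le N_*(\sigma)\le C\sigma^{4d},$$
*with constants that also depend on the fixed quantities.*

*Proof.* For the upper bound, use Theorem 1(a) with a constant $K$ that makes $2^{-K}/\lambda$ small. For the lower bound, use Theorem 2(a) with $T$ a small multiple of $\varepsilon^{4d}/(\log\varepsilon)^{2d-1}$. ∎

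**Remark 1.** For $\varepsilon\le1$, part (d) says that the total squared denoising error is at least $c\sigma^2T/L$. Hence no method attains the oracle value $\sigma^2(p+1)$ of [2] uniformly over long records. The equation error, in contrast, decreases with $T$. The equations can thus be learned much more accurately than the states.

To prove Theorem 2, we store random bits in the initial condition of a network of chaotic oscillators. Some stretches of the trajectory keep the library well conditioned. The others expose one term of the equations, and there the bits are chosen to conceal it.

We ignore the normalization in Section 2.1 during the construction. All states and coefficients will be bounded by constants, so a fixed rescaling of the states and of time makes the examples admissible. This changes $T,\Delta t,\varepsilon,L,\lambda$, and the errors by bounded factors.

#### 4.2.1. A network of pulsing oscillators

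Let $M=2d^2-1$. For each $j=1,\dots,d$ we use $M$ *carriers* $(j,1),\dots,(j,M)$ and two *probes* $(j,+),(j,-)$. Each is an oscillator $X_\alpha=(x_\alpha,y_\alpha)$. We add a clock $(\xi,\zeta)$, started at $(1,0)$, and $q=m-4d^3-2d-2\ge1$ outputs. The system is
$$\begin{aligned}
\dot\xi&=\zeta,&\dot\zeta&=-\xi-\beta\xi^d,\\
\dot x_\alpha&=y_\alpha,&\dot y_\alpha&=x_\alpha-x_\alpha^2+\mu(\xi x_\alpha-\nu y_\alpha),\\
\dot z_1&=-\gamma_1z_1+P(x)+\delta h(x),\qquad&\dot z_l&=-\gamma_lz_l+x_{1,1}\quad(2\le l\le q),
\end{aligned}\tag{3}$$
where
$$P(x)=\prod_{j=1}^d\sum_{i=1}^Mx_{j,i},\qquad h(x)=\prod_{j=1}^d(x_{j,+}-x_{j,-}).$$
The task will be to decide whether $\delta=0$. Given bounded oscillator solutions on $\mathbb R$, we always take the bounded outputs $z_l(t)=\int_{-\infty}^te^{-\gamma_l(t-s)}I_l(s)\,ds$, where $I_l$ is the input to $z_l$.

For small $\beta$ the clock is periodic, with period $\tau$. Let $f$ be the period map of one oscillator. For a sequence $X_k\in\mathbb R^2$ and a matrix kernel $Q$, set
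$$(\mathcal L_Xv)_k=v_{k+1}-Df(X_k)v_k,\qquad \|Q\|_\omega=\sup_k\sum_{k'}e^{\omega|k-k'|}\|Q(k,k')\|.$$
An oscillator solution, sampled as $X_k=X(k\tau)$, is a *$(\Lambda,\omega)$-pulse* on an interval $J\subset\mathbb Z$ if $\|X_k\|\le\Lambda e^{-\omega\operatorname{dist}(k,J)}$ and $\mathcal L_X$ has a right inverse $Q$ with $\|Q\|_\omega\le\Lambda$. We always take $\Lambda\ge1$.

**Lemma 3.** *There are $\mu,\beta,\nu_*>0$ and $a_0\in(0,1)$ with the following properties. For $\nu=\nu_*-a^2$ and $0\le a\le a_0$, the origin is a saddle of $f$ with positive multipliers. It has homoclinic solutions $\phi_a^\pm$, continuous in $a$, such that:*

*(i) Their $x$-components are positive, $\|\phi_a^\pm(t)\|\le Ce^{-c|t|}$, and $\|\phi_a^+(t)-\phi_a^-(t)\|\le Cae^{-c|t|}$.*

*(ii) At $a=0$ both equal a solution $\phi$, along which the stable and unstable manifolds have a quadratic tangency. As $a\to0$, $(\phi_a^+-\phi_a^-)/a$ converges locally uniformly to a function $\psi$. Each of the sets $\{\phi(k\tau)\}_{k\in\mathbb Z}$ and $\{\psi(k\tau)\}_{k\in\mathbb Z}$ spans $\mathbb R^2$.*

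*(iii) For $a>0$, both are $(C/a,\omega)$-pulses on $\{0\}$, with $\omega>0$ independent of $a$.*

All pulses considered below stay near the compact set formed by these orbits and the origin, where $f$ has bounded second derivatives.

**Lemma 4.** *Take finitely many $(\Lambda,\omega)$-pulses on intervals separated by gaps of at least $D\ge C\log(2\Lambda)$. There is an exact solution that stays within $C\Lambda^2e^{-cD}$ of their sum. It is a $(C\Lambda,\omega/4)$-pulse on the convex hull of the intervals. The constants may depend on $\omega$.*

Both lemmas are proved in Appendix A. Let $e^{-\kappa\tau}$ be the stable multiplier at $a=0$. Fix $\gamma_l\in(0,\kappa)$ so that $\kappa,\gamma_1,\dots,\gamma_q$ are linearly independent over $\mathbb Q$.

#### 4.2.2. Encoding bits in a trajectory

We use two designs. Each has an amplitude $a$, a repetition number $r$, and a basic pulse $X$.

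- In the *fine design*, $a_0e^{-L}\le a\le a_0$, $r=1$, and $X=\phi_a^+$.
- In the *coarse design*, $a=a_0$ and $1\le r\le L$. Here $X$ is obtained from Lemma 4 by gluing $r$ translates of $\phi_{a_0}^+$ at a large constant spacing $\ell_1\in\tau\mathbb Z$.

A *profile* is a solution of (3) of one of the following kinds. All offsets belong to $\tau\mathbb Z$.

- **Neutral profile.** Each oscillator follows $X(\cdot-s_\alpha)$, and $s_{j,+}=s_{j,-}$ for at least one $j$. Then $h=0$, so the profile does not depend on $\delta$.
- **Coarse test profile.** We have offsets $s_1,\dots,s_d$ and bits $b_1,\dots,b_M,b_{j,\pm}\in\{0,1\}$. Carrier $(j,i)$ follows $b_iX(\cdot-s_j)$, and probe $(j,\pm)$ follows $b_{j,\pm}X(\cdot-s_j)$. In an *inactive* profile all bits are zero. In an *active* profile they are drawn from a law specified later. Put
$$S=\sum_{i=1}^Mb_i,\qquad\chi=\prod_{j=1}^d(b_{j,+}-b_{j,-}).$$
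- **Fine test profile.** Probe $(j,+)$ follows $\phi_a^+(\cdot-s_j)$. Probe $(1,-)$ follows $\phi_a^+(\cdot-s_1)$ if the profile is *inactive* and $\phi_a^-(\cdot-s_1)$ if it is *active*. All other oscillators are zero.

Call a test profile *exciting* if it is fine and active, or coarse with $\chi\ne0$.

In the next subsection we fix finite sets $\mathcal O_{\rm n}$ and $\mathcal O_{\rm t}$ of neutral and test offset vectors. Divide $[0,T]$ into $n=\lfloor T/\ell\rfloor$ windows of length $\ell\in\tau\mathbb Z$, where $\ell$ is comparable to a large constant times $L$. Cycle through the elements of $\mathcal O_{\rm n}$ and $\mathcal O_{\rm t}$, assigning one profile to each window. Translate it by a multiple of $\tau$ so that its pulse intervals lie in the middle third of the window. Test windows are independent, and each is active with probability $\rho\le1/2$.

The *ideal signal* $\bar U$ equals the assigned profile on each window. In the remainder of $[0,T]$, only its clock is nonzero.

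Apply Lemma 4 to each oscillator and then integrate to find the outputs. On each window and on the preceding time $\ell/6$, the resulting oscillators are within $Ca^{-2}e^{-c\ell}$ of the assigned profile. The outputs forget earlier inputs exponentially fast. Since $a\ge a_0e^{-L}$, a large enough ratio $\ell/L$ gives an exact bounded solution $U$ of (3) with
$$\sup_{[0,T]}\|U-\bar U\|\le e^{-20L}.\tag{4}$$
For fixed bits, the divergence between the data from $U$ and from $\bar U$ is at most $CTe^{-40L}/\varepsilon^2$. The two data laws therefore differ by at most $Ce^{-18L}$ in total variation.

#### 4.2.3. Bounding the smallest eigenvalue

Let $\mathcal W$ be the space of multilinear forms in the $d$ vectors $X_{j,+}-X_{j,-}\in\mathbb R^2$. It contains $h$, and its elements vanish on every neutral profile. The following converse is proved in Appendix A.3.

**Lemma 5.** *Take $a=0$ and $X=\phi$. A polynomial of degree at most $d$ in all $m$ states that vanishes on every neutral profile belongs to $\mathcal W$.*

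**Lemma 6.** *The offset sets, $a_0$, and $\ell_1$ can be chosen so that the following holds for a constant $c_0\in(0,1)$. Suppose $\rho T\ge CL$ and each active profile is exciting with probability at least $2^{-d}$. Then, with probability at least $0.99$, the Gram matrix of $U$ satisfies*
$$\lambda_{\min}(G)\ge c_0a^2r\rho/L.$$

*Proof.* Decompose a polynomial of degree at most $d$ orthogonally as $g=w+g^\perp$, with $w\in\mathcal W$. By Lemma 5 and finite dimensionality, there are a finite set $\mathcal O_{\rm n}$ and a bounded interval $I$ such that, along the corresponding profiles at $a=0$,
$$\sum_{\mathcal O_{\rm n}}\int_I(g^\perp)^2\,dt\ge c|g^\perp|^2.\tag{5}$$

On an exciting coarse profile, $w$ takes the value $\pm w(X(t-s_1),\dots,X(t-s_d))$. On an exciting fine profile, its first argument is instead $(\phi_a^+-\phi_a^-)(t-s_1)$. By Lemma 3(ii), a nonzero multilinear form cannot vanish on all translates of $(\phi,\dots,\phi)$, nor on all translates of $(\psi,\phi,\dots,\phi)$. By continuity, after enlarging $I$, we can choose a finite set $\mathcal O_{\rm t}$ such that, for small $a$ and $r=1$, any choice of exciting profiles satisfies
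$$\sum_{\mathcal O_{\rm t}}\int_Iw^2\,dt\ge ca^2|w|^2.\tag{6}$$

Decrease $a_0$ so that (5) and (6) hold for all $a\le a_0$. Then increase $\ell_1$. By Lemma 4 and the exponential forgetting of the outputs, both inequalities hold in the coarse design on each of $r$ disjoint translates of $I$. The windows are taken long enough to contain these translates. Along the profiles, $g^\perp/|g^\perp|$, $w/(a|w|)$, and their time derivatives are bounded. For $\Delta t\le c$, we may therefore replace the integrals by sums over sample times, weighted by $\Delta t$.

Let $E=\Delta t\sum_ig(\bar U(t_i))^2$. The neutral windows give
$$E\ge cnr|g^\perp|^2.$$
By Chebyshev's inequality, with probability at least $0.99$ each test offset has at least $c\rho n$ exciting windows. Using the same number of windows for each offset, and $g^2\ge w^2/2-(g^\perp)^2$, we also get
$$E\ge c\rho nr\big(a^2|w|^2-C|g^\perp|^2\big).$$
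A convex combination with a small constant weight on the second bound yields $E\ge c\rho nra^2|g|^2$. Divide by $N\Delta t\le2T$. Passing from $\bar U$ to $U$ changes $G$ by at most $Ce^{-20L}$, which is negligible because $a\ge a_0e^{-L}$ and $\rho\ge e^{-L}$. ∎

#### 4.2.4. Hiding a term from moments of order less than $2d$

In a coarse test profile, the input to $z_1$ is $S^d+\delta\chi$ times a fixed function of time. Every other state, apart from the clock, is linear in the bits $b$. After subtracting the inactive profile, the vector of samples in the window is thus
$$\sigma BV_\delta,\qquad V_\delta=(b,\ S^d+\delta\chi),\qquad\|B\|\le C\sqrt r/\varepsilon.\tag{7}$$
The matrix $B$ does not depend on $b$ or $\delta$. The bound on its norm holds because its columns sample bounded functions that decay exponentially outside an interval of length $Cr$.

**Lemma 7.** *For $0\le\delta\le c$ there are laws $\pi_\delta$ of the bits under which the probe bits are independent and fair, and such that $D_k:=\mathbb E_{\pi_\delta}V_\delta^{\otimes k}-\mathbb E_{\pi_0}V_0^{\otimes k}$ satisfies*
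$$D_k=0\quad(k<2d),\qquad\|D_k\|\le\delta C^k\quad(k\ge2d).$$

*Proof.* For real $v$, the polynomials $s^i(s^d+v)^k$, with $0\le i<d$ and $0\le k<2d$, are monic of degrees $0,1,\dots,M$. They form a basis of the functions on $\{0,\dots,M\}$. Let $p_0$ be uniform on this set, and define $p_v$ by
$$\sum_sp_v(s)\,s^i(s^d+v)^k=\sum_sp_0(s)\,s^{i+dk}\qquad(0\le i<d,\ 0\le k<2d).\tag{8}$$
The vector $p_v$ is smooth in $v$ and has total mass one. It is therefore a probability distribution for small $|v|$.

Under $\pi_\delta$, first draw independent fair probe bits. Next draw $S$ from $p_{\delta\chi}$. Finally, choose the carrier bits uniformly among the strings with $S$ ones. Put $W=S^d+\delta\chi$.

Given $S$ and the probes, a product of $j$ distinct carrier bits has expectation $\binom Sj/\binom Mj$, a polynomial of degree $j$ in $S$. It thus suffices to show that $\mathbb E[A\,Q(S,W)]$ does not depend on $\delta$, where $A$ is a monomial in the probe bits and $Q$ is a polynomial with $\deg A+\deg Q<2d$. Polynomial division in $S$ gives
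$$Q=Q_0+(S^d-W)Q_1,\qquad\deg_SQ_0<d,\quad\deg Q_0\le\deg Q,\quad\deg Q_1\le\deg Q-d.$$
Both $Q_0$ and $Q_1$ are combinations of the monomials $S^iW^k$ with $i<d$ and $k<2d$. By (8), their conditional expectations given the probes are constants $q_0,q_1$ that do not depend on $\delta$. Hence
$$\mathbb E[AQ]=q_0\,\mathbb E[A]-\delta q_1\,\mathbb E[A\chi].$$
If $Q_1\ne0$, then $\deg Q\ge d$ and $\deg A<d$. In that case $A$ omits one of the $d$ probe pairs, so $\mathbb E[A\chi]=0$. This proves the first claim. The second holds because the finitely many bounded atoms of $V_\delta$, and their probabilities, move by $O(\delta)$. ∎

We convert moments into a divergence by the usual Hermite expansion [12,13,14].

**Lemma 8.** *Let $V,V'$ be bounded random vectors whose moment differences $D_k$ vanish for $k<k_0$ and satisfy $\|D_k\|\le\delta C^k$ for all $k$. Suppose $\|B\|\le C$, $k_0\le2d$, and $\rho\le1/2$. Let $Z$ be an independent standard Gaussian vector. Let $\mathbb Q$ be the law of the vector that equals $BV+Z$ with probability $\rho$ and $Z$ otherwise, and define $\mathbb Q'$ likewise from $V'$. Then*
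$$\mathrm{KL}(\mathbb Q'\|\mathbb Q)\le C\rho^2\delta^2\|B\|^{2k_0}.$$

*Proof.* Relative to the law of $Z$, the density of $\mathbb Q$ is $1-\rho+\rho f_V\ge1/2$, where $f_V(y)=\mathbb E\exp(BV\cdot y-\|BV\|^2/2)$. The Gaussian inner product of two such exponentials, with mean vectors $v$ and $v'$, is $e^{v\cdot v'}$. Bounding $\mathrm{KL}$ by the chi-squared divergence gives
$$\mathrm{KL}(\mathbb Q'\|\mathbb Q)\le2\rho^2\,\mathbb E\big[(f_{V'}-f_V)^2(Z)\big]=2\rho^2\sum_{k\ge k_0}\frac{\|B^{\otimes k}D_k\|^2}{k!},$$
and the claim follows. ∎

#### 4.2.5. Proof of the main result

*Proof of Theorem 2.* We use the following reduction. Suppose two random ideal signals give data laws with divergence at most $1/50$. By Pinsker's inequality and (4), the laws for the exact trajectories differ by at most $1/8$ in total variation. If each random trajectory satisfies its hypothesis with probability at least $0.99$, every test errs with probability greater than $1/3$ on some trajectory that satisfies its hypothesis. For ideal signals, divergences add over windows.

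Put $\bar a=\min\{\varepsilon,a_0\}$ and $\lambda_1=c_0a_0^2/2$, and assume $\lambda\le\lambda_1/2$.

**Part (a).** We compare (3) at $0$ and at $\delta$. The coefficient vectors for $z_1$ are $2^{d/2}\delta\ge2\delta$ apart, so an estimator with error below $\delta$ would give a test. In each of three cases we arrange that $c_0a^2r\rho/L\ge\lambda$. Lemma 6 then places the trajectories in $\mathcal A(\lambda)$.

*Case 1: $\varepsilon\le1$ and $\lambda\le c_0\bar a^2/(2L)$.* We may assume $\lambda\ge\bar a^2/\sqrt{TL}$. Indeed, the value of $\delta$ found below is already a constant at this point, and decreasing $\lambda$ enlarges the class. Use the fine design with $a=\bar a$ and $\rho=\lambda L/(c_0\bar a^2)$. Then $\rho T\ge\sqrt{TL}$, so Lemma 6 applies.

The inactive profile does not depend on $\delta$. By Lemma 3(i), the samples of the active profile differ from it by $\sigma B(1,\delta)^\top$, where $\|B\|\le Ca/\varepsilon\le C$. Lemma 8, with $V=(1,0)$, $V'=(1,\delta)$, and $k_0=1$, bounds the total divergence by
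$$Cn\rho^2\delta^2\le CTL\lambda^2\delta^2/\varepsilon^4.\tag{9}$$
We can take $\delta=c\min\{1,\varepsilon^2/(\lambda\sqrt{TL})\}$. Since $\lambda\le\varepsilon^2\le1$, we have $R\le3\varepsilon^2/(\lambda\sqrt T)$, and the claim follows.

*Case 2: $\varepsilon>1$ and $\lambda\le\varepsilon^2/L$.* As before, we may assume $\lambda\ge1/\sqrt{TL}$. Use the coarse design with
$$r=\lceil\lambda L/\lambda_1\rceil,\qquad\rho=\lambda L/(2\lambda_1r),$$
and with bit laws $\pi_0$ and $\pi_\delta$. Then $r\le\min\{L,C\varepsilon^2\}$ and $\rho\ge\min\{\lambda L,1/4\}$, so Lemma 6 applies. By (7) and Lemmas 7 and 8, the total divergence is at most
$$Cn\rho^2\delta^2(r/\varepsilon^2)^{2d}\le CTLr^{2d-2}\lambda^2\delta^2/\varepsilon^{4d}.\tag{10}$$
We can take $\delta=c\min\{1,\varepsilon^{2d}/(r^{d-1}\lambda\sqrt{TL})\}$. The claim follows from $r\le L$ and $R\le3\varepsilon^{2d}/(\lambda\sqrt T)$.

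*Case 3: all remaining parameters.* Now $\lambda\ge c\varepsilon^2/L$. Thus $\varepsilon^2\le CL$ and $R\le CL^{d-1/2}\varepsilon/\sqrt{\lambda T}$. Take $\rho=1/2$. If $\lambda L\le\lambda_1$, use the fine design with $a^2=2\lambda L/c_0$, which satisfies $\bar a\le a\le a_0$. Otherwise, use the coarse design with $r=\lceil\lambda L/\lambda_1\rceil$ and with the law $\pi_0$ under both hypotheses. Either way, $a^2r\le C\lambda L$.

For fixed bits, $\delta$ changes only $z_1$. The change has squared sample norm at most $C\delta^2a^2r/\Delta t$ per window. By convexity, the total divergence is at most $C\delta^2\lambda T/\varepsilon^2$. Taking $\delta=c\min\{1,\varepsilon/\sqrt{\lambda T}\}$ completes part (a).

**Part (b).** At $\lambda=\lambda_*$ we are in Case 1, or in Case 2 with $r=1$. In both cases $\delta$ is bounded below by a constant. On $\mathcal A(\lambda_*)$, the equation error is at least $\lambda_*$ times the squared coefficient error.

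**Part (c).** Set $\delta=0$ under both hypotheses. Take $r=1$ and choose $a,\rho$ by the formulas of Cases 1 and 2 with $\lambda=\lambda_*$. The requirement on $\rho T$ in Lemma 6 holds once $T/L$ exceeds a large enough constant.

For $\varepsilon\le1$, compare the fine design with its version in which no window is active. For $\varepsilon>1$, set the carrier bits to zero. In active windows, draw the $2d$ probe bits uniformly subject to their sum having the parity of $d-1$ under the null, and the parity of $d$ under the alternative. Any $2d-1$ of these bits are independent and fair under both laws. Under the null, $\chi=0$ always. Under the alternative, $\chi\ne0$ with probability $2^{1-d}$.

In both regimes, $h$ vanishes on the null ideal signal, so (4) gives $\lambda_{\min}(G)\le Ce^{-40L}$. Under the alternative, Lemma 6 gives $\lambda_{\min}(G)\ge\lambda_*$ with probability at least $0.99$. Lemma 8 bounds the divergence by (9) or (10), with the factor $\delta^2$ replaced by one. This is at most $1/50$ when the constant in $\lambda_*$ is small.

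**Part (d).** Use the fine design with $a=\bar a$, $\rho=1/2$, and $\delta=0$. In each test window, the two equally likely ideal sample vectors have squared distance between $ca^2/\Delta t$ and $Ca^2/\Delta t\le C\sigma^2$. Every test between them has error probability at least $c$, so the Bayes squared error in that window is at least $ca^2/\Delta t$. The windows are independent, so the Bayes state error is at least $cna^2/(N\Delta t)\ge ca^2/L$. We may clip any denoiser to a fixed box containing all the signals. Passing to the exact trajectories then changes its risk by at most $Ce^{-18L}$, which is negligible. ∎

**Remark 2.** The monomials of $h$ do not occur in (3) when $\delta=0$. The proof therefore also rules out recovering which terms are present. This remains true when the method is told that the system is one of two given systems.

## 5. Discussion

The rate $R$ has three regimes. When $\varepsilon^2<\lambda$, equation discovery behaves like ordinary regression. When $\lambda<\varepsilon^2<1$, noise in the library dominates, and the required record length grows like $\lambda^{-2}$. When $\varepsilon>1$, each additional polynomial degree costs a factor $\varepsilon^4$ in data. The corrected Gram matrix is optimal up to logarithms in all three regimes. In the worst case, neither iterated denoising nor joint fitting of states and coefficients can improve these exponents.

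The results also answer the question of [2] about redundant libraries. The equation error is controlled without any rank condition. Redundancy can be detected at every noise level, with resolution $(\varepsilon^2+\varepsilon^{2d})/\sqrt T$ in the smallest eigenvalue. In the matching lower bound, the redundant library is singular to within $e^{-10L}$ rather than exactly.

Some limitations remain. The bounds differ by logarithmic factors, the upper bound uses Gaussian noise of known variance, and Corollary 1 requires $\Delta t\le c/L^2$. The lower bound needs $m\ge4d^3+2d+3$, and we do not know the smallest dimension in which the exponent $4d$ occurs. It is also a worst-case statement over initial conditions. Typical trajectories on a given attractor may be easier, and finding their exponent is a natural next problem.

## Appendix A. Additional theoretical results and proofs

### A.1. Homoclinic pulses near a tangency

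We use Melnikov's formula in the following form [17, Section 4.5]. Suppose $\ddot x=x-x^2$, with homoclinic solution $(x_0,y_0)$, is perturbed by a smooth periodic force $\mu g(x,y,t;\nu)$. The arcs of the stable and unstable manifolds that follow the loop depend smoothly on $\mu$ and $\nu$. Their signed separation on the normal at $(x_0,y_0)(-\vartheta)$ is a smooth nonvanishing factor times $\mu(\mathcal M(\vartheta,\nu)+O(\mu))$, where
$$\mathcal M(\vartheta,\nu)=\int y_0(t)\,g(x_0(t),y_0(t),t+\vartheta;\nu)\,dt.$$
The error bound holds in $C^2$ on compact parameter sets.

*Proof of Lemma 3.* First take $\beta=0$, so that $\xi=\cos t$. Here $x_0=\frac32\operatorname{sech}^2(t/2)$, and
$$\mathcal M(\vartheta,\nu)=\tfrac12\sin\vartheta\int x_0^2\cos t\,dt-\nu\int y_0^2\,dt.$$
The first integral is positive, because $\operatorname{sech}$ has a positive Fourier transform and so does its fourth power. At $\vartheta=\pi/2$ and a suitable $\nu>0$, we therefore have $\mathcal M=\partial_\vartheta\mathcal M=0$, $\partial_\vartheta^2\mathcal M<0$, and $\partial_\nu\mathcal M<0$.

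By the implicit function theorem, this nondegenerate fold persists for small $\mu>0$. It then persists for small $\beta>0$, since the period map is smooth in $\beta$. Let $\nu_*$ be its location. At $\nu=\nu_*-a^2$, the separation has two zeros $\vartheta^\pm(a)$, smooth in $a$, and $(\vartheta^+-\vartheta^-)/a$ has a nonzero limit. The manifolds cross there at an angle of at least $ca$. These zeros define $\phi_a^\pm$.

At time zero, the two solutions are $O(a)$ apart along both invariant curves. This gives the decay bounds in (i). Their $x$-components are positive on a long compact interval by closeness to $x_0$. Outside that interval they lie on local invariant curves that are graphs over the $x$-axis through the origin, so $x$ cannot vanish.

The limit $\psi$ in (ii) is a nonzero solution of the variational equation that is tangent to both manifolds. The directions of both $\phi(k\tau)$ and $\psi(k\tau)$ approach the stable eigendirection as $k\to\infty$, and the unstable one as $k\to-\infty$. Each set therefore spans $\mathbb R^2$.

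For (iii), hyperbolicity of the origin gives exponential dichotomies on both half-lines, with constants independent of $a$. For a unit source at $k'$, the half-line solutions have a mismatch of size at most $Ce^{-c|k'|}$ at $k=0$. Decompose this mismatch along the stable and unstable tangent lines, which costs a factor $C/a$, and remove it by adding decaying homogeneous solutions. The resulting right inverse has kernel at most $Ca^{-1}e^{-c|k-k'|}$. ∎

### A.2. Gluing pulses

*Proof of Lemma 4.* Let $X^i$ be the pulses, $J_i$ their intervals, $J$ the convex hull of the intervals, and $\bar X=\sum_iX^i$. Let $i(k)$ index an interval nearest to $k$. Since $f(0)=0$, the defect $e_k=f(\bar X_k)-\bar X_{k+1}$ satisfies
$$\|e_k\|\le C\sum_{i\ne i(k)}\|X_k^i\|\le C\Lambda e^{-\omega D/4}e^{-\omega\operatorname{dist}(k,J)/2}.$$

Let $Q^i$ be the given right inverses, and put $\bar Q(k,k')=Q^{i(k')}(k,k')$. Then $\|\bar Q\|_{\omega/4}\le C\Lambda$, and
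$$(\mathcal L_{\bar X}\bar Q-I)(k,k')=\big(Df(X_k^{i(k')})-Df(\bar X_k)\big)\bar Q(k,k').$$
For $i\ne i(k')$ we have $\operatorname{dist}(k,J_i)+|k-k'|\ge D/2$. The last kernel is thus bounded by $C\Lambda^2e^{-\omega D/4}e^{-\omega|k-k'|/2}$. A Neumann series gives a right inverse $Q$ of $\mathcal L_{\bar X}$ with $\|Q\|_{\omega/4}\le C\Lambda$.

The sequence $\bar X+v$ is an orbit if $v=Q(e+\mathcal R(v))$, where $\mathcal R$ is the quadratic Taylor remainder of $f$ at $\bar X$. Use the norm $\sup_ke^{\omega\operatorname{dist}(k,J)/4}\|v_k\|$. For $D\ge C\log(2\Lambda)$, this equation defines a contraction on a ball of radius $C\Lambda^2e^{-\omega D/4}$. Its fixed point gives the required orbit, and another Neumann series gives a right inverse of $\mathcal L_{\bar X+v}$. The flow over one period is Lipschitz and fixes the origin, so the estimate extends to continuous time. ∎

### A.3. Polynomials that vanish on the neutral profiles

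*Proof of Lemma 5.* Let $g$ be such a polynomial. We remove the outputs, the oscillators, and the clock in turn.

*Outputs.* Call a function *regular* if, for large $t$, it equals $\Phi(t,e^{-\kappa t})$, where $\Phi$ is continuous, $\tau$-periodic in its first argument, and holomorphic in its second on a fixed disc about zero. The local stable curve is analytic, and Koenigs' theorem linearizes $f$ on it. Hence $\phi$ and its translates by $\tau\mathbb Z$ are regular, with $\Phi(t,0)=0$. So are the inputs $I_l$ on a neutral profile, and these inputs are positive. Since $\gamma_l<\kappa$,
$$z_l(t)=A_le^{-\gamma_lt}-\int_0^\infty e^{\gamma_ls}I_l(t+s)\,ds,\qquad A_l=\int_{\mathbb R}e^{\gamma_ls}I_l(s)\,ds>0,$$
and the subtracted integral is regular.

Expand $g$ in $z$ about these regular parts. This gives
$$0=\sum_{\mathbf j}A^{\mathbf j}e^{-(\mathbf j\cdot\gamma)t}g_{\mathbf j}(t)$$
with regular coefficients $g_{\mathbf j}$. Along $t+k\tau$, each term that is not eventually zero is asymptotic to a nonzero multiple of $e^{-(\mathbf j\cdot\gamma+i\kappa)k\tau}$ for some integer $i\ge0$. By rational independence these rates are distinct, so every $g_{\mathbf j}$ vanishes for large $t$. Each coefficient of $g$, viewed as a polynomial in $z$, therefore vanishes along the profile for large $t$. By analyticity it vanishes for all $t$.

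*Oscillators.* We claim that if $Q(t,X)$ is a polynomial in $X\in\mathbb R^2$ with coefficients analytic in $t$, and $Q(t,\phi(t+k\tau))=0$ for all $t$ and $k$, then $Q=0$.

For each $t$, the points $\phi(t+k\tau)$ accumulate at the origin along both analytic local invariant curves, so $Q(t,\cdot)$ vanishes on these curves. By analyticity in time along solutions, it vanishes on the global stable and unstable manifolds. Its zero set then contains two distinct smooth arcs through each of the infinitely many points $\phi(t+k\tau)$, because the tangency is quadratic. A plane algebraic curve has only finitely many singular points. This proves the claim.

Fix $j$ and restrict each coefficient from the first step to the subspace $E_j=\{X_{j,+}=X_{j,-}\}$. Treating this pair as one oscillator, all offsets can be chosen independently. Apply the claim to one oscillator at a time. It follows that every coefficient of $g|_{E_j}$, viewed as a polynomial in the outputs and oscillators, vanishes on the clock orbit.

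*Clock.* The clock orbit lies on the curve
$$\zeta^2=1-\xi^2+\frac{2\beta}{d+1}\big(1-\xi^{d+1}\big).$$
This curve has degree $d+1$. It is irreducible, because the right side has a simple root at $\xi=1$ and so is not a square. By Bézout's theorem, no nonzero polynomial of degree at most $d$ vanishes on the orbit.

Thus $g$ vanishes identically on every $E_j$. In the coordinates $X_{j,+}\pm X_{j,-}$, each monomial of $g$ contains a difference variable from each of the $d$ pairs. Since $\deg g\le d$, we conclude that $g\in\mathcal W$. ∎
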